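\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{natbib,parskip,amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\DeclareMathOperator*{\argmax}{argmax}
\newcommand{\E}{\mathbb E}
\newcommand{\V}{\mathsf V}
\newcommand{\X}{\mathcal X}
\newcommand{\Z}{\mathcal Z}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\tO}{\widetilde O}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\allowdisplaybreaks

\title{Spending Plans Need Only Hold on Average:\\ Near-Optimal Bandit Regret Under Adversarial Resource Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner with a hard budget faces rewards and costs whose distributions change adversarially, and is handed a spending plan. Stradi et al.\ (2025) obtain regret $\tO(\min\{\sqrt T/\rho_{\min},T^{3/4}\})$ against baselines that respect the plan in every round, where $\rho_{\min}$ is the smallest entry of the plan. We let the baseline overspend by up to $D$ on every window of consecutive rounds, and we determine the minimax regret under \emph{bandit feedback}. With $K$ arms and a budget linear in $T$, it is
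\[
\widetilde\Theta\big(\sqrt{KT}+\min\{D\sqrt K,\;D^{2/3}T^{1/3}\}\big)
\]
against mixtures of arms, and $\widetilde\Theta(\sqrt{KT}+D)$ against single arms or experts. The upper bounds hold for every plan, even if $\rho_{\min}=0$, and need no assumption linking rewards to costs. Earlier bandit bounds grow as $\sqrt{DT}$; an additive dependence on $D$ was known only with full feedback. The primal regret minimizer remains a black box. The method also covers full feedback and online resource allocation, and it adapts to an unknown $D$ under the assumptions made in earlier work.
\end{abstract}

\section{Introduction}

This paper concerns online decision making with a hard budget. In each of $T$ rounds a learner picks $x_t\in\X$, earns $f_t(x_t)\in[0,1]$, and consumes $c_t(x_t)\in[0,1]^m$. Each of the $m$ resources has budget $B=\rho T$. In \emph{online resource allocation} (ORA), $f_t$ and $c_t$ are shown before the decision. In \emph{online learning with resource constraints} (OLRC) they are shown afterwards, either entirely (\emph{full feedback}) or only at $x_t$ (\emph{bandit feedback}).

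With i.i.d.\ inputs, regret $\tO(\sqrt T)$ is attainable \citep{bwk,blm}. With adversarial inputs the regret is linear, because the learner cannot know whether to spend or to save \citep{bg,isss}. \citet{stradi} avoid this obstacle by giving the learner a \emph{spending plan} and asking the baseline to follow it. Their main theorems (3.2 and 4.2) give regret $\tO(\sqrt T/\rho_{\min})$, where $\rho_{\min}$ is the smallest entry of the plan. For small $\rho_{\min}$ they obtain $\tO(T^{3/4})$.

These theorems have two limitations. The rate deteriorates when the plan has lean periods. Also, the baseline must respect the plan in every single round, and all its per-round excesses are added to the regret. As \citet{b26} point out, a baseline that spends $1,0,1,0,\dots$ against the plan $\frac12,\frac12,\dots$ already makes the guarantee vacuous.

\paragraph{Contributions} We remove both limitations, with bandit feedback. Let the baseline be a fixed mixture of at most $s$ strategies that overspends the plan by at most $D$ on every window. Our main result (Theorem~\ref{thm:main}) is that, with $K$ arms and any plan, the regret is
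\[
\tO\Big(\frac1\rho\big(\sqrt{KT}+\Gamma\big)\Big),\qquad \Gamma\coloneqq\min\big\{D\sqrt s,\;D^{2/3}T^{1/3}\big\},
\]
with high probability. With full feedback, $\sqrt{KT}$ becomes $\sqrt T$. For constant $\rho$, both bounds are optimal up to logarithmic factors (Theorem~\ref{thm:lower}). The baseline of \citet{stradi} is the case $D=0$, $s=K$. In particular, a bandit learner can grant the baseline a tolerance of $D=\sqrt T$ and still match the rate of bandits without any budget.

For ORA, and for OLRC on an arbitrary strategy set, we replace $1/\rho_{\min}$ by $1/\rho$. We also replace the sum of the per-round excesses by a smaller, quadratic measure in which underspending offsets overspending (Theorems~\ref{thm:ora} and~\ref{thm:general}). Finally, if $\rho_{\min}$ is bounded below or the reward-to-cost ratio is bounded, the tolerance need not be known (Theorem~\ref{thm:adaptive}).

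\paragraph{Comparison with \citep{b25,b26}} These are the closest works, and both assume a bounded reward-to-cost ratio. \citet{b25} treat bandit feedback with one resource and the uniform plan. Their regret contains the square root of an earth mover's distance, which can be of order $DT$ for our baselines. At $D=\sqrt T$ this gives $T^{3/4}$, where we obtain $\sqrt T$. \citet{b26} obtain the optimal $O((\sqrt T+D)\sqrt{\log N})$ against $N$ experts, with full feedback and known $D$. Table~\ref{tab} lists the rates.

\begin{table}[h]
\centering\small
\begin{tabular}{@{}lll@{}}
\toprule
Feedback and baseline & Earlier bound & This paper\\
\midrule
Bandit, mixture, $D=0$ & $\sqrt K\min\{\sqrt T/\rho_{\min},T^{3/4}\}$ \citep{stradi} & $\sqrt{KT}$\\
Bandit, one expert & $\sqrt{KT}+\sqrt{DT}$ \citep{b25}$^\dagger$ & $\sqrt{KT}+D$\\
Bandit, mixture & $K\sqrt T+\sqrt{DT}$ \citep{b25}$^\dagger$ & $\sqrt{KT}+\Gamma$\\
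Full, one expert & $\sqrt T+D$ \citep{b26}$^\dagger$ & $\sqrt T+D$\\
\bottomrule
\end{tabular}
\caption{Regret up to logarithms, for constant $\rho$. A dagger marks a bounded reward-to-cost ratio.}\label{tab}
\end{table}

The idea of one potential that couples the price with a mixture of comparators is due to \citet{b26}. Their algorithm chooses the action and the price jointly, and it reads the exact spending of every expert. Under bandit feedback that spending can only be estimated, and the error can far exceed $D$. We add two ingredients. The first is a potential run by the dual player alone, which tolerates unbounded estimates. The second is a negative term in the dual regret, which absorbs estimation errors without multiplying them by $\sqrt s$.

We do not optimize logarithms or the dependence on $\rho$. The bounds of \citet{b26} in their setting, and of \citet{stradi} for balanced plans, have fewer logarithmic factors than ours. Our algorithm is efficient when $s$ is constant or $D=0$; otherwise its running time can be exponential in $s$. Appendix~\ref{app:related} discusses further work and the origin of our tools.

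\section{Preliminaries}\label{sec:prel}

There are $T\ge2$ rounds. In round $t$, functions $f_t:\X\to[0,1]$ and $c_t:\X\to[0,1]^m$ are drawn from a distribution chosen by an adversary, with means $\bar f_t$ and $\bar c_t$. Unless stated otherwise, the distributions are fixed in advance and the draws are independent across rounds. A void strategy $x^\varnothing\in\X$ has zero reward and zero cost. The learner must ensure $\sum_tc_t(x_t)[i]\le B$ for every $i\in[m]$. It knows a plan $B_t^{(i)}\in[0,1]$ with $\sum_tB_t^{(i)}=B>0$. We put $\rho=B/T$ and $\rho_{\min}=\min_{t,i}B^{(i)}_t$. A \emph{mixture} $\xi$ is a distribution on $\X$, and functions on $\X$ extend to mixtures by taking expectations.

In ORA the learner sees $(f_t,c_t)$ and then picks $x_t$. In OLRC, the draw of round $t$ also includes a partition of $\X$ into cells. The learner sees the partition, picks a mixture $\xi_t$, plays $x_t\sim\xi_t$, and observes $(f_t,c_t)$ on the cell of $x_t$. For finite $\X$, we let $N=|\X|$ and let $K\le N$ bound the number of cells.

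\begin{remark}[Feedback models]
Full feedback is the case of one cell, and bandit feedback is the case of singleton cells. For bandits with expert advice, $\X$ is the set of experts and a cell collects those who recommend the same arm. Randomized advice is covered by making the recommendations part of the draw.
\end{remark}

A \emph{window} is a set of consecutive rounds. For a real sequence $y$ we write $y(I)=\sum_{t\in I}y_t$ and $\Delta y_t=y_t-y_{t-1}$. For a window $P$ and $D\ge0$, define
\[
\V_D(y;P)\coloneqq\max_{\mathcal I}\Big(\sum_{I\in\mathcal I}\big(y(I)-D\big)_+^2\Big)^{1/2},
\]
where $\mathcal I$ ranges over families of disjoint windows inside $P$. Let $D,W\in[0,T]$. A sequence of mixtures $(\xi_t^*)$ is \emph{$(D,W)$-compliant} if
\[
\V_D\Big(\big(\bar c_t(\xi^*_t)[i]-B^{(i)}_t\big)_t;[T]\Big)\le W\qquad\text{for every }i\in[m].
\]
The dynamic baseline $\OPT_{\mathcal D}(D,W)$ is the supremum of $\sum_t\bar f_t(\xi_t^*)$ over compliant sequences. The fixed baseline $\OPT_{\mathcal H}(D,W,s)$ is the supremum over compliant constant sequences whose mixture has support of size at most $s$. We omit $s$ when the support is unrestricted.

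\begin{remark}[Relation to earlier baselines]\label{rem:base}
The baselines of \citet{stradi} have $D=W=0$. Their baselines with errors $\epsilon^{(i)}_t$ are $(0,W)$-compliant for $W=\min\{T,\max_i\sum_t\epsilon_t^{(i)}\}$. A sequence is $(D,0)$-compliant exactly when it overspends by at most $D$ on every window. This includes the $(D/2)$-subpacing experts of \citet{b26}. Such a sequence is also $(0,\sqrt{DT})$-compliant, since its overspend $y$ satisfies $y(I)_+^2\le D|I|$.
\end{remark}

\paragraph{Performance Metrics} In ORA we bound $\mathfrak R_T(D,W)\coloneqq\OPT_{\mathcal D}(D,W)-\sum_tf_t(x_t)$. In OLRC we bound $R_T(D,W,s)\coloneqq\OPT_{\mathcal H}(D,W,s)-\sum_tf_t(x_t)$. In a regret bound, $\OPT$ is the corresponding baseline, so $\OPT/B\le1/\rho$. The notation $\tO$ hides factors polylogarithmic in $T$, $m$, $N$ and the inverse failure probabilities.

\paragraph{Regret Minimizers} A \emph{primal regret minimizer} plays on $\X$ under the given feedback. Its reward function $r_t:\X\to[a,b]$ may depend on the past and on its current mixture, but not on its current draw $x_t$. We assume that, with probability at least $1-\delta_P$,
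\[
\sum_{t\le\tau}\big(r_t(x)-r_t(x_t)\big)\le(b-a)R^P\qquad\text{for all }x\in\X\text{ and }\tau\le T.
\]
A guarantee for $\tau=T$ implies this one: set the rewards to a constant after the first violation. With full feedback, exponential weights has $R^P=O(\sqrt{T\ln(N/\delta_P)})$ \citep{cbl}. With bandit feedback, without or with expert advice, EXP3-IX and EXP4-IX have $R^P=O(\sqrt{KT\ln N}\,\ln(2/\delta_P))$ \citep{neu}.

Given $\delta\in(0,1)$, and with $\Gamma=\min\{D\sqrt s,D^{2/3}T^{1/3}\}$, our algorithms use the parameters
\begin{equation}\label{eq:par}
\begin{gathered}
J=\lceil\log_4T\rceil,\qquad G=1+\lceil\log_2(mT)\rceil,\qquad \ell=4\ln\frac{2mNT}{\delta},\qquad \omega=\sqrt{KT+\Gamma^2+W^2},\\
L=120J\sqrt\ell\,\omega,\qquad H=40(L+R^P),\qquad \theta=\frac{2GH}{B}.
\end{gathered}
\end{equation}

\section{Online Resource Allocation}\label{sec:ora}

All our algorithms set the multiplier of each resource with a one-dimensional routine, the \emph{pricer} (Algorithm~\ref{alg:pricer}). It outputs $z_t\in[0,1]$ and then receives the learner's overspend $g_t$. It also follows a finite set $\Z$ of \emph{trackers}. A tracker $\zeta$ is a sequence $S_t(\zeta)\in[0,D]$, which serves as a guess of the baseline's running overspend. The pricer maximizes the potential
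\begin{equation}\label{eq:F}
F_t(z)\coloneqq\frac1\eta\ln\Bigg(\frac1{|\Z|}\sum_{\zeta\in\Z}\exp\bigg(\eta\sum_{t'\le t}\Big[(z-z_{t'})h_{t'}(\zeta)-\frac{h_{t'}(\zeta)^2}{2L}\Big]\bigg)\Bigg)-Lz^2 .
\end{equation}
The inner sum runs over the rounds since the pricer was started.

\begin{algorithm}[h]
\caption{Pricer}\label{alg:pricer}
\begin{algorithmic}[1]\small
\State Set $\eta=\ln(e|\Z|)/L$ and $\kappa=L/(4J)$, and start the anchors $a^1,\dots,a^J$ at $0$
\For{each round $t$ of the run}
\State Output $z_t\gets\argmax_{z\in[0,1]}F_{t-1}(z)$
\State For $j\in[J]$, set $a^j_t\gets z_t$ if $|z_t-a^j_{t-1}|\ge2^{-j}$, and $a^j_t\gets a^j_{t-1}$ otherwise
\State Receive $g_t$, and $\Delta S_t(\zeta)$ for all $\zeta\in\Z$
\State Set $h_t(\zeta)\gets g_t-\Delta S_t(\zeta)-\kappa\sum_{j}\Delta a^j_t$
\EndFor
\end{algorithmic}
\end{algorithm}

ORA needs no trackers. In \emph{plain mode}, $\Z$ has one element, $S_t\equiv0$, and we put $D=\Gamma=0$ and $N=K=1$ in \eqref{eq:par}. Algorithm~\ref{alg:ora} runs in plain mode with $R^P=0$. It holds back a fraction $\theta$ of the plan. Whenever it overspends a resource by $H$, it doubles the scale of that resource's multiplier. Like \citet{stradi}, we assume that the maximum in Line~\ref{l:play} is attained.

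\begin{algorithm}[h]
\caption{Dual algorithm with doubling scales}\label{alg:ora}
\begin{algorithmic}[1]\small
\State If $\theta>1/2$, play $x^\varnothing$ in all rounds and halt
\State For each resource, open an epoch with scale $1/m$ and a fresh pricer
\For{$t\in[T]$}
\State Let $\Lambda_{t,i}$ be the current scale of resource $i$, and let $\Lambda_t=\sum_i\Lambda_{t,i}$
\State If $\Lambda_t>T$, play $x^\varnothing$ in all remaining rounds and halt\label{l:halt}
\State Get $z_{t,i}$ from the pricer of each resource $i$, and set $\lambda_t[i]\gets\Lambda_{t,i}z_{t,i}$
\State Observe $(f_t,c_t)$ and play $x_t\in\argmax_{x}\{f_t(x)-\langle\lambda_t,c_t(x)\rangle\}$\label{l:play}
\State Send $g_{t,i}\gets c_t(x_t)[i]-(1-\theta)B^{(i)}_t$ and the tracker increments to the pricer of each $i$
\For{each $i$ whose values $g_{\cdot,i}$ sum to at least $H$ over its current epoch}
\State Open a new epoch for $i$ at round $t+1$, with twice the scale and a fresh pricer
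\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Results}

The proofs for this section are in Appendix~\ref{app:ora}. The first result is deterministic.

\begin{lemma}\label{lem:pricer}
Suppose that $L^2\ge2D^2\ln(e|\Z|)$ and that a pricer runs on a window $P\subseteq[T]$. Then, for every $z\in[0,1]$, every $\zeta\in\Z$ and every real sequence $y$,
\[
\sum_{t\in P}\big[(z-z_t)g_t+z_ty_t\big]\le4L+\frac1L\sum_{t\in P}\big(g_t-\Delta S_t(\zeta)\big)^2+\frac{171J^2}{L}\,\V_0\big(y-\Delta S(\zeta);P\big)^2 .
\]
\end{lemma}

The first term on the left is the usual dual regret. In the second, $y$ will be the overspend of the baseline, which the learner never sees. The lemma charges only for the part of $y$ that the best tracker fails to explain. The anchors make this possible: they give the pricer a negative regret term that grows with the oscillations of $z_t$.

\begin{theorem}\label{thm:ora}
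For every plan, Algorithm~\ref{alg:ora} respects the budget. With probability at least $1-\delta$,
\[
\mathfrak R_T(0,W)\le2H\Big(1+\frac{2G\cdot\OPT}{B}\Big)=\tO\Big(\frac{\sqrt T+W}{\rho}\Big).
\]
\end{theorem}

No lower bound on the plan is needed, because a completed epoch creates a surplus of reward that pays for the next, larger scale. By Remark~\ref{rem:base}, the choice $W=\sqrt{DT}$ gives $\mathfrak R_T(D,0)=\tO(\sqrt{DT}/\rho)$ for $D\ge1$.

\section{Online Learning with Resource Constraints}\label{sec:olrc}

Let $\X$ be finite and $s\in[N]$. Define
\begin{equation}\label{eq:kn}
(k,n)\coloneqq(T,1)\ \text{ if }\Gamma=D\sqrt s,\qquad k=n\coloneqq\lceil(T/D)^{2/3}\rceil\ \text{ otherwise}.
\end{equation}
Let $\Z$ be the set of mixtures with support of size at most $s$ whose probabilities are multiples of $1/k$. For $s=1$ this is just $\X$. Each resource has one tracker per $\zeta\in\Z$. It starts at $0$, is never reset, and accumulates the estimated overspend of $\zeta$, clipped to $[0,D]$. Put $\beta=L/(KT)$.

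\begin{algorithm}[h]
\caption{Primal-dual algorithm: run Algorithm~\ref{alg:ora} with Line~\ref{l:play} replaced by the following}\label{alg:olrc}
\begin{algorithmic}[1]\small
\State Let $\bar\Lambda_t=2^{\lceil\log_2\Lambda_t\rceil}$. If $t=1$ or $\bar\Lambda_t\ne\bar\Lambda_{t-1}$, start a fresh primal minimizer with range $[-\bar\Lambda_t,9\bar\Lambda_t]$
\State Get $\xi_t$ from the primal minimizer, play $x_t\sim\xi_t$, and observe the cell of $x_t$
\State Let $q_t(x)$ be the $\xi_t$-probability of the cell of $x$, and set
\[
u_t(x)\gets\frac{\beta}{q_t(x)+\beta},\qquad \hat c_t(x)\gets\frac{c_t(x)\,\mathbf 1\{x\text{ lies in the cell of }x_t\}}{q_t(x)+\beta}
\]
\State Give the primal minimizer $r_t(x)=f_t(x)-\langle\lambda_t,c_t(x)\rangle+8\Lambda_tu_t(x)$ on the observed cell
\State For all $i$ and $\zeta$, set $S_{t,i}(\zeta)\gets\mathrm{clip}_{[0,D]}\big(S_{t-1,i}(\zeta)+(1-\theta)(\hat c_t(\zeta)[i]-B^{(i)}_t)\big)$
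\end{algorithmic}
\end{algorithm}

In plain mode, Algorithm~\ref{alg:olrc} sets $u_t\equiv0$ and forms no estimates. It then makes sense for any $\X$.

\subsection{Theoretical Results}

The proofs for this section are in Appendix~\ref{app:olrc}. For a baseline $(\xi^*_t)$, write
\[
g^*_{t,i}\coloneqq(1-\theta)\big(c_t(\xi^*_t)[i]-B^{(i)}_t\big).
\]

\begin{lemma}\label{lem:bandit}
Let $\theta\le1/2$. With probability at least $1-\delta$, the following holds in Algorithm~\ref{alg:olrc}. For every $(D,W)$-compliant fixed mixture $\xi^*_t\equiv\xi^*$ with support of size at most $s$, every resource $i$, every epoch $P$ of $i$, and every $z\in[0,1]$,
\begin{equation}\label{eq:dual}
\sum_{t\in P}\big[(z-z_{t,i})g_{t,i}+z_{t,i}\,g^*_{t,i}\big]\le5L+4\sum_{t\in P}u_t(\xi^*_t).
\end{equation}
\end{lemma}

The last term is the cost of bandit feedback. It is large when the learner rarely observes the strategies in $\xi^*$. The bonus $u_t$ in the primal reward cancels it.

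\begin{theorem}[Main theorem]\label{thm:main}
Let $\X$ be finite. For every plan, Algorithm~\ref{alg:olrc} respects the budget. With probability at least $1-\delta-G\delta_P$,
\[
R_T(D,W,s)\le2H\Big(1+\frac{2G\cdot\OPT}{B}\Big)=\tO\Big(\frac1\rho\Big(R^P+\sqrt{KT}+\min\{D\sqrt s,D^{2/3}T^{1/3}\}+W\Big)\Big).
\]
This also holds if the adversary picks each distribution after seeing the past, with $\bar f_t,\bar c_t$ the conditional means.
\end{theorem}

For $D=0$ the finiteness assumption can be dropped.

\begin{theorem}\label{thm:general}
Let $\X$ be arbitrary. For every plan, Algorithm~\ref{alg:olrc} in plain mode respects the budget. With probability at least $1-\delta-G\delta_P$,
\[
R_T(0,W)\le2H\Big(1+\frac{2G\cdot\OPT}{B}\Big)=\tO\Big(\frac{R^P+\sqrt T+W}{\rho}\Big).
\]
\end{theorem}

\begin{remark}[Bandits with knapsacks]
Take $W=0$ and constant $\rho$. With EXP3-IX and $N=K=s$, the regret is $\tO(\sqrt{KT}+\Gamma)$. For $K\le T^{1/3}$ this has three regimes: $\sqrt{KT}$ up to $D=\sqrt T$, then $D\sqrt K$ up to $D=T/K^{3/2}$, then $D^{2/3}T^{1/3}$. With EXP4-IX and $s=1$, the regret against $N$ experts is $\tO(\sqrt{KT}+D)$. In that case each price maximizes a concave function of one variable that takes time $O(N)$ to evaluate.
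\end{remark}

\section{Extensions}

We first remove the need to know $D$ and $W$, and then give lower bounds. The proofs are in Appendix~\ref{app:ext}.

\subsection{Dealing with an Unknown Tolerance}\label{sec:adaptive}

Suppose the learner knows some $\alpha\ge1$ for which one of the following holds:
\begin{equation}\label{eq:alpha}
\text{(a) }\ \rho_{\min}\ge1/\alpha;\qquad\qquad\text{(b) }\ f_t(x)\le\alpha\,c_t(x)[i]\ \text{ for all }t,x,i.
\end{equation}
Let $\mathcal G=\{0\}\cup\{2^{-j}T:0\le j\le\lceil\log_2T\rceil\}$. A \emph{level} $\nu$ is a pair $(D_\nu,W_\nu)\in\mathcal G^2$, with $D_\nu=0$ in plain mode. Each level has its own $\omega_\nu$, $L_\nu$ and $\Z_\nu$. Level $0$ is the pair $(0,0)$.

We modify Algorithms~\ref{alg:ora} and~\ref{alg:olrc} as follows. Set $\theta=0$ and $\beta=L_0/(KT)$. Give each resource a single epoch of scale $\alpha$. Replace the test in Line~\ref{l:halt} by the test that some remaining budget is below $1$. For each resource, maintain the trackers and the potentials $F^\nu_t$ of all levels along one common sequence of prices,
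\[
z_t\in\argmax_{z\in[0,1]}\Psi\big((F^\nu_{t-1}(z))_\nu\big),\qquad \Psi(y)\coloneqq\min_{b\in\mathbb R}\Big\{b+\sum_\nu\exp\Big(\frac{y_\nu-b}{50L_\nu}\Big)\Big\}.
\]

\begin{theorem}\label{thm:adaptive}
Assume \eqref{eq:alpha}. The modified algorithms do not use $D$ or $W$, and they respect the budget. In the setting of Theorem~\ref{thm:main}, for all $D,W\in[0,T]$, with probability at least $1-\delta-\delta_P$,
\[
R_T(D,W,s)=\tO\big(m\alpha\,(R^P+\sqrt{KT}+\Gamma+W)\big).
\]
The same bound, with $K=1$ and $\Gamma=0$, holds for the regrets in Theorems~\ref{thm:ora} and~\ref{thm:general}.
\end{theorem}

\begin{remark}[Some assumption is needed]
Let $T$ be even and $0<D\le T/2$. Let the plan be $1$ in the first half and $0$ in the second. The only non-void strategy has reward and cost $1$ in the first half. In the second half, its reward and cost are either $(0,0)$ or $(1,2D/T)$. A learner with $\E R_T(0,0)\le D/2$ on the first instance saves at most $D/2$ in expectation. On the second instance it therefore earns at most $3T/4$ in expectation, so $\E R_T(D,0)\ge T/4$.
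\end{remark}

\subsection{Lower Bounds for Baselines Deviating from the Spending Plan}

\begin{theorem}\label{thm:lower}
Let $m=1$, $B_t^{(1)}\equiv1/2$, $N\ge3$, $s\in[N]$ and $1\le D\le T/2$. Consider any algorithm that respects the budget, even one that sees $(f_t,c_t)$ before acting. There is a deterministic instance on which $\E R_T(D,0,s)\ge\Gamma/80$, and one on which $\E\mathfrak R_T(D,0)\ge\sqrt{DT}/50$. Both bounds hold against a baseline that spends exactly $B$.
\end{theorem}

Instances with zero costs force regret $\Omega(\sqrt{KT})$ with $3\le K\le T$ arms and bandit feedback \citep{auer}, and $\Omega(\sqrt T)$ with full feedback \citep{cbl}. For $D<1$ we have $\Gamma\le\sqrt T$, and the case $D>T/2$ follows from $D=T/2$. Hence, at $\rho=1/2$ and for every $D\in[0,T]$, the minimax value of $\E R_T(D,0,s)$ is $\widetilde\Theta(\sqrt{KT}+\Gamma)$ with bandit feedback and $\widetilde\Theta(\sqrt T+\Gamma)$ with full feedback.

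\appendix
\section*{Appendix}
Appendix~\ref{app:related} covers related work. Appendices~\ref{app:ora}, \ref{app:olrc} and~\ref{app:ext} prove the results on ORA, on OLRC, and on the extensions. Appendix~\ref{app:tech} collects the properties of $\V$ and the concentration bounds.

\section{Related Works}\label{app:related}

\paragraph{Online Resource Allocation} \citet{blm} analyze dual mirror descent for stochastic and adversarial inputs. \citet{single} build a spending plan from one sample per round, and \citet{gsw} use exponential prices in the single-sample model.

\paragraph{Online Learning with Resource Constraints} The black-box primal-dual template comes from \citet{isss} and \citet{cck}. \citet{wj} study a per-round plan benchmark in first-price auctions. Lower bounds through a martingale reward-to-cost ratio, including the order $\sqrt{DT}$, are due to \citet{b25}. \citet{b26} prove the lower bound $\Omega(D\sqrt{\log N})$ for single experts. Theorem~\ref{thm:lower} adds a Hadamard design, which lets one fixed mixture exploit every move of the ratio.

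\paragraph{Learning with General Constraints} \citet{lia} introduce comparators that are feasible over windows. For convex problems with soft constraints, \citet{sv}, \citet{yll} and \citet{agg} avoid Slater's condition with multipliers that grow exponentially in the violation. Our doubling scales are a black-box form of that idea.

\paragraph{Origin of the Tools} The quadratic correction in \eqref{eq:F} follows second-order expert algorithms \citep{cms}. The anchors are the dyadic stopping times used to prove L\'epingle's inequality \citep[see][]{zk}. The estimator $\hat c_t$ uses implicit exploration \citep{neu}, and $u_t$ is a bonus in the style of EXP3.P \citep{auer}. The sampling argument for $\Z$ is Maurey's \citep{pisier}. Lemma~\ref{lem:track} is a quadratic analogue of the link between clipping and truncated variation \citep{loch}. The function $\Psi$ is a multi-scale soft maximum, as in \citet{multi}.

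\section{Omitted Proofs for Online Resource Allocation}\label{app:ora}

\subsection{Theoretical Guarantees of Algorithm~\ref{alg:pricer}}

\begin{proof}[Proof of Lemma~\ref{lem:pricer}]
Number the rounds of $P$ as $1,\dots,\tau$. The hypothesis gives $D\le L$ and $\eta D^2\le L/2$.

\emph{Step 1: the potential is never positive.} Let
\[
X_t(\zeta)=\sum_{t'\le t}h_{t'}(\zeta)=g([t])-\big(S_t(\zeta)-S_0(\zeta)\big)-\kappa\sum_ja^j_t .
\]
Let $\mu$ be the distribution on $\Z$ proportional to the exponentials in \eqref{eq:F}. Then $F_t'(z)=\E_\mu X_t-2Lz$ and $F''_t(z)=\eta\operatorname{Var}_\mu X_t-2L$. Only $S_t(\zeta)-S_0(\zeta)\in[-D,D]$ depends on $\zeta$, so the variance is at most $D^2$. Hence, on $[0,1]$,
\begin{equation}\label{eq:curv}
F_t''\le-\tfrac32L,\qquad\big|F_t'-g([t])\big|\le4L .
\end{equation}
For every real $h$ we have $(z-z_t)h-\frac{h^2}{2L}\le\frac L2(z-z_t)^2$. Therefore
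\begin{equation}\label{eq:step}
F_t(z)\le F_{t-1}(z)+\tfrac L2(z-z_t)^2 .
\end{equation}
The right side is concave, and at $z_t$ it has the same value and derivative as $F_{t-1}$. Since $z_t$ maximizes $F_{t-1}$ on $[0,1]$, it also maximizes the right side. Thus $\max F_t\le\max F_{t-1}\le\dots\le\max F_0=0$.

\emph{Step 2: a negative term.} Fix $\zeta$ and drop it from the notation. Keeping only its summand in \eqref{eq:F} gives
\[
\sum_t(z-z_t)h_t\le F_\tau(z)+2L+\frac1{2L}\sum_th_t^2 .
\]
Let $A=\sum_{j,t}(\Delta a^j_t)^2$. Whenever $\Delta a_t^j\neq0$ we have $z_t=a^j_t$. So, for each $j$,
\[
\sum_t(z-z_t)\Delta a^j_t=za^j_\tau-\tfrac12(a^j_\tau)^2-\tfrac12\sum_t(\Delta a^j_t)^2\le\tfrac12-\tfrac12\sum_t(\Delta a^j_t)^2 .
\]
Also $h_t^2\le2(g_t-\Delta S_t)^2+2\kappa^2J\sum_j(\Delta a^j_t)^2$. Since $\kappa J=L/4$, these three inequalities give
\begin{equation}\label{eq:neg}
\sum_t(z-z_t)(g_t-\Delta S_t)\le F_\tau(z)+\frac{17}8L+\frac1L\sum_t(g_t-\Delta S_t)^2-\frac\kappa4A .
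\end{equation}

\emph{Step 3: the negative term pays for the untracked part.} Let $y'=y-\Delta S$ and $V=\V_0(y';P)$. Define
\[
w^0_t=0,\qquad w^j_t=\max\{w^{j-1}_t,\,a^j_t-2^{-j}\}\ \ (j\in[J]),\qquad w^{J+1}_t=z_t .
\]
Since $|z_t-a^j_t|\le2^{-j}$, we have $0\le z_t-w^j_t\le2^{1-j}$ for $0\le j\le J$. Hence $z_t=\sum_{j=1}^{J+1}d^j_t$, where $d^j_t=w^j_t-w^{j-1}_t\in[0,2^{2-j}]$.

Let $n_j$ count the moves of anchor $j$. Each move has size at least $2^{-j}$, so $\sum_j4^{-j}n_j\le A$. The window $P$ splits into at most $p_j$ windows on which $d^j$ is constant, where $p_j=1+n_1+\dots+n_j$ for $j\le J$ and $p_{J+1}=T$. Using $4^J\ge T$,
\[
\sum_{j=1}^{J+1}4^{-j}p_j\le\frac13+\frac43A+\frac14\le\frac43\Big(A+\frac12\Big).
\]
Each set $\{t:d_t^j>\gamma\}$ is a union of at most $p_j$ disjoint windows. By Cauchy--Schwarz, $y'$ sums to at most $\sqrt{p_j}\,V$ on it. Integrating over $\gamma\in[0,2^{2-j}]$ gives $\sum_td^j_ty'_t\le2^{2-j}\sqrt{p_j}\,V$. Sum over $j$, and apply Cauchy--Schwarz and then the AM--GM inequality:
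\begin{equation}\label{eq:layer}
\sum_tz_ty'_t\le4V\sqrt{2J\cdot\tfrac43\big(A+\tfrac12\big)}\le\frac\kappa4\Big(A+\frac12\Big)+\frac{171J^2V^2}{L}.
\end{equation}

The left side of the lemma equals
\[
\sum_t(z-z_t)(g_t-\Delta S_t)+z(S_\tau-S_0)+\sum_tz_ty'_t .
\]
Add \eqref{eq:neg} and \eqref{eq:layer}, and use $\frac{17}8L+\frac\kappa8+D\le4L$. This proves the stated bound with $F_\tau(z)$ added on the right. Step 1 removes that term.
\end{proof}

Note for later that \eqref{eq:curv}, \eqref{eq:step}, and the bound with $F_\tau(z)$ added hold for \emph{every} sequence $z_t\in[0,1]$.

\subsection{Theoretical Guarantees of Algorithm~\ref{alg:ora}}

The next lemma covers Algorithms~\ref{alg:ora} and~\ref{alg:olrc} together. For Algorithm~\ref{alg:ora}, put $u_t\equiv0$ and $r_t=f_t-\langle\lambda_t,c_t\rangle$. Let $\tau$ be the last round before the algorithm halts in Line~\ref{l:halt}, with $\tau=T$ if it never does. Epochs are understood as subsets of $[\tau]$. Given a baseline $(\xi_t^*)$, let $\xi^\diamond_t$ follow $\xi^*_t$ with probability $1-\theta$ and play $x^\varnothing$ otherwise.

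\begin{lemma}\label{lem:double}
Let $\theta\le1/2$. The budget is respected on every run. Suppose that \eqref{eq:dual} holds for all $i$, $P$ and $z$, and that
\begin{equation}\label{eq:primal}
\sum_{t\le\tau}\big(r_t(\xi^\diamond_t)-r_t(x_t)\big)\le40\Lambda_\tau R^P,\qquad\sum_{t\le\tau}u_t(x_t)\le3L .
\end{equation}
Then $\tau=T$ and $\sum_tf_t(x_t)\ge(1-\theta)\sum_tf_t(\xi^*_t)-H$.
\end{lemma}

\begin{proof}
Since $\Lambda_{\tau,i}\le T$, each resource has at most $G$ epochs. On each of them, $g_{\cdot,i}$ sums to at most $H+1\le2H$. So the total spending is at most $(1-\theta)B+2GH=B$.

We have $c_t(\xi_t^\diamond)[i]-c_t(x_t)[i]=g^*_{t,i}-g_{t,i}$ and $8u_t(\xi^\diamond_t)\ge4u_t(\xi_t^*)$. Expanding $r_t$ in \eqref{eq:primal} therefore gives
\begin{equation}\label{eq:master}
\sum_{t\le\tau}\big(f_t(\xi^\diamond_t)-f_t(x_t)\big)\le\Lambda_\tau(40R^P+24L)+\sum_i\sum_{t\le\tau}\Lambda_{t,i}\Big[z_{t,i}(g^*_{t,i}-g_{t,i})-4u_t(\xi_t^*)\Big].
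\end{equation}
Fix $i$. On its last epoch, \eqref{eq:dual} with $z=0$ bounds the sum of the brackets by $5L$. On each earlier epoch, \eqref{eq:dual} with $z=1$ bounds it by $5L-H$. The scales of the earlier epochs add up to $\Lambda_{\tau,i}-1/m$. So the double sum is at most $10L\Lambda_\tau-H(\Lambda_\tau-1)$. With $H=40(L+R^P)$ we obtain
\begin{equation}\label{eq:surplus}
\sum_{t\le\tau}\big(f_t(\xi^\diamond_t)-f_t(x_t)\big)\le H-6L\Lambda_\tau .
\end{equation}
The left side is at least $-T$, while $H\le B\le T$ and $L\ge1$. Hence $\Lambda_\tau\le T/3$. Then $\Lambda_{\tau+1}\le2\Lambda_\tau\le T$, so the algorithm does not halt and $\tau=T$. The reward bound now follows from \eqref{eq:surplus}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ora}]
If $\theta>1/2$, nothing is spent and the regret is $\OPT\le2\theta\,\OPT=4GH\cdot\OPT/B$. So let $\theta\le1/2$.

Fix a $(0,W)$-compliant sequence with value at least $\OPT-1$. Apply Hoeffding's inequality and a union bound over at most $mT^2+1$ events. With probability at least $1-\delta$, for all $i$ and all windows $I$,
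\begin{equation}\label{eq:sample}
\sum_{t\in I}(c_t-\bar c_t)(\xi^*_t)[i]\le\sqrt{\ell|I|},\qquad\sum_{t\le T}(\bar f_t-f_t)(\xi^*_t)\le\sqrt{\ell T}.
\end{equation}
By Lemma~\ref{lem:V}, $\V_0(g^*_{\cdot,i};[T])^2\le(W+\sqrt{\ell T})^2\le2\ell\omega^2$. Lemma~\ref{lem:pricer} with $y=g^*_{\cdot,i}$ bounds the left side of \eqref{eq:dual} by $4L+(T+342J^2\ell\omega^2)/L\le5L$. Condition \eqref{eq:primal} holds because $x_t$ maximizes $r_t$. Lemma~\ref{lem:double} and \eqref{eq:sample} now bound the regret by
\[
\theta\,\OPT+1+\sqrt{\ell T}+H\le\theta\,\OPT+2H. \qedhere
\]
\end{proof}

\section{Omitted Proofs for OLRC}\label{app:olrc}

\subsection{Accuracy of the Trackers}

We first show that a clipped tracker removes the tolerance $D$ from a sequence, even when it is fed a perturbed copy of that sequence.

\begin{lemma}\label{lem:track}
Let $y$ and $\varepsilon$ be real sequences, and let $S_t=\mathrm{clip}_{[0,D]}(S_{t-1}+y_t+\varepsilon_t)$ with $S_0\in[0,D]$. Split a window $P$ into at most $n$ consecutive windows $P_b$, called blocks. Then
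\[
\V_0(y-\Delta S;P)^2\le6\,\V_D(y;P)^2+12nD^2+4\sum_b\big[\V_0(\varepsilon;P_b)^2+\V_0(-\varepsilon;P_b)^2\big].
\]
\end{lemma}

\begin{proof}
Let $o_t=y_t+\varepsilon_t-\Delta S_t$ be the amount clipped off. If $o_t>0$ then $S_t=D$, and if $o_t<0$ then $S_t=0$. We claim that, for each block,
\begin{equation}\label{eq:clip}
\V_0(o;P_b)\le\V_D(y+\varepsilon;P_b)+D .
\end{equation}

Take a family attaining the left side, and discard the windows with $o(I)\le0$. Shorten each window from the right until its last round has $o_t>0$. Then repeat the following step while possible. If a window is immediately preceded by a round $t\in P_b$ with $o_t\ge0$, add $t$ to it; if $t$ already ends another window, merge the two instead. The process terminates, and no operation decreases $\sum_Io(I)^2$.

In the final family, every window ends with $S=D$. Every window that does not start at the first round of $P_b$ is preceded by a round with $o_t<0$, hence with $S=0$. So $o(I)=(y+\varepsilon)(I)-D$ for all windows but at most one. For that one, $o(I)\le((y+\varepsilon)(I)-D)_++D$. The Euclidean triangle inequality gives \eqref{eq:clip}.

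Since $y-\Delta S=o-\varepsilon$, Lemma~\ref{lem:V}(i) and \eqref{eq:clip} give
\[
\V_0(y-\Delta S;P_b)^2\le4\big[\V_D(y;P_b)^2+D^2+\V_0(\varepsilon;P_b)^2+\V_0(-\varepsilon;P_b)^2\big].
\]
Now take any family of disjoint windows in $P$. The display controls those that lie inside a block. Fewer than $n$ windows cross a block boundary, and each has $(y-\Delta S)(I)\le(y(I)-D)_++2D$. Together they contribute at most $2\V_D(y;P)^2+8nD^2$. Add the contributions and use Lemma~\ref{lem:V}(iii).
\end{proof}

\subsection{Theoretical Guarantees of Algorithm~\ref{alg:olrc}}

We omit the resource index when it is fixed. For $t\le\tau$ and $x\in\X$, define
\begin{equation}\label{eq:tilde}
\tilde c_t(x)=\big(1-u_t(x)\big)c_t(x),\qquad v_t(x)=\hat c_t(x)^2+u_t(x)/\beta .
\end{equation}
Both are extended linearly to mixtures. The value $\tilde c_t(x)$ is the mean of $\hat c_t(x)$ over the draw of $x_t$. When $\theta\le1/2$ we have $L\le B\le T$. Then $\beta\le1$, and so $v_t(x)\ge1/(q_t(x)+\beta)\ge1/2$.

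\begin{proof}[Proof of Lemma~\ref{lem:bandit}]
We work on the event of Lemma~\ref{lem:good}. Fix a run in this event, and fix $\xi^*$, $i$, $P$ and $z$.

\emph{Parameters.} An element of $\Z$ is described by $k$ strategies, and also by $s$ pairs of a strategy and a multiplicity. So $|\Z|\le\min\{N^k,(Nk)^s\}$. In both cases of \eqref{eq:kn} it follows that
\begin{equation}\label{eq:knb}
D^2\ln|\Z|\le\ell\,\Gamma^2,\qquad nD^2\le2\Gamma^2,\qquad\frac{T^2}{nk}\le\max\{T,\Gamma^2\}\le\omega^2 .
\end{equation}
Since also $D\le\Gamma$, the hypothesis of Lemma~\ref{lem:pricer} holds.

\emph{The target sequence.} Put $y_t=(1-\theta)(\tilde c_t(\xi^*)-B^{(i)}_t)$. Then $y_t\le g^*_t\le y_t+u_t(\xi^*)$. By (E1), compliance and Lemma~\ref{lem:V},
\begin{equation}\label{eq:VD}
\V_D(y;P)^2\le\big(W+\sqrt{\ell T}\big)^2\le2\ell\omega^2 .
\end{equation}
Let $U=\sum_{t\in P}u_t(\xi^*)$ and $\bar v=\sum_{t\in P}v_t(\xi^*)$. By (E3), $\bar v\le\omega^2(1+3U/L)$.

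\emph{A random tracker.} Let $\zeta$ be the empirical distribution of $k$ independent draws from $\xi^*$. It always lies in $\Z$. These draws occur only in the analysis, and $\E_\zeta$ averages over them with the run held fixed. In particular, $\E_\zeta v_t(\zeta)=v_t(\xi^*)$. The tracker of $\zeta$ is fed $y_t+\varepsilon_t$, where
\[
\varepsilon_t=(1-\theta)(\varepsilon'_t+\varepsilon''_t),\qquad\varepsilon'_t=\hat c_t(\zeta)-\tilde c_t(\zeta),\qquad\varepsilon''_t=\tilde c_t(\zeta)-\tilde c_t(\xi^*).
\]
Split $P$ into at most $n$ blocks of length at most $\lceil T/n\rceil$.

By (E2) and Jensen's inequality, $\varepsilon'(I)^2\le4\ell\sum_{t\in I}v_t(\zeta)$ on every window $I\subseteq P$. So Lemma~\ref{lem:V}(iv) gives, for either sign,
\[
\E_\zeta\sum_b\V_0(\pm\varepsilon';P_b)^2\le4\ell\bar v .
\]
Next, $\E_\zeta(\varepsilon''_t)^2\le1/(4k)$, because $\tilde c_t$ takes values in $[0,1]$. Also $\varepsilon''(I)^2\le|P_b|\sum_{t\in I}(\varepsilon''_t)^2$ for $I\subseteq P_b$. Hence
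\[
\E_\zeta\sum_b\V_0(\pm\varepsilon'';P_b)^2\le\frac{\sum_b|P_b|^2}{4k}\le\frac{T^2/n+T}{4k}\le\frac{\omega^2}2 .
\]
Together these give $\E_\zeta\sum_b\V_0(\pm\varepsilon;P_b)^2\le8\ell\bar v+\omega^2$. By Lemma~\ref{lem:track}, \eqref{eq:knb}, \eqref{eq:VD} and $\ell\ge5$,
\[
\E_\zeta\V_0\big(y-\Delta S(\zeta);P\big)^2\le12\ell\omega^2+24\omega^2+64\ell\bar v+8\omega^2\le83\,\ell\omega^2\Big(1+\frac{3U}L\Big).
\]
Clipping does not enlarge an increment, so $\Delta S_t(\zeta)^2\le\hat c_t(\zeta)^2+1\le v_t(\zeta)+1$. With $|g_t|\le1$, this gives $(g_t-\Delta S_t(\zeta))^2\le4+2v_t(\zeta)\le10v_t(\zeta)$.

\emph{Conclusion.} Lemma~\ref{lem:pricer} holds for every $\zeta$, so we may average it:
\[
\sum_{t\in P}\big[(z-z_t)g_t+z_ty_t\big]\le4L+\frac{(10+171\cdot83\,J^2\ell)\,\omega^2}{L}\Big(1+\frac{3U}{L}\Big)\le5L+3U .
\]
The last step uses $L^2=14400J^2\ell\omega^2$. Replacing $y_t$ by $g_t^*$ adds at most $U$, which proves \eqref{eq:dual}.
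\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The case $\theta>1/2$ is handled as in Theorem~\ref{thm:ora}, so let $\theta\le1/2$. Lemma~\ref{lem:double} shows that the budget is respected.

Since $\Lambda_t\ge1$, the function $r_t$ takes values in $[-\bar\Lambda_t,9\bar\Lambda_t]$. It is determined before $x_t$ is drawn. At most $1+\lceil\log_2T\rceil\le G$ primal minimizers are started, so all of them meet their guarantee with probability at least $1-G\delta_P$. Their values of $\bar\Lambda$ are distinct powers of two. So their total regret against any fixed mixture is at most $10R^P\cdot2\bar\Lambda_\tau\le40\Lambda_\tau R^P$.

Intersect this event with that of Lemma~\ref{lem:good}, and take any compliant $\xi^*$ with support of size at most $s$. Condition \eqref{eq:primal} follows from the last paragraph and (E4). Condition \eqref{eq:dual} was just proved on the same event. Lemma~\ref{lem:double} and (E1) give
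\[
\sum_tf_t(x_t)\ge(1-\theta)\sum_t\bar f_t(\xi^*)-\sqrt{\ell T}-H .
\]
Taking the supremum over $\xi^*$ bounds the regret by $\theta\,\OPT+2H$. The events do not depend on $\xi^*$, and their probability bounds allow an adaptive adversary.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Follow the proof of Theorem~\ref{thm:ora} with a fixed compliant mixture of value at least $\OPT-1$. The only change is that \eqref{eq:primal} now comes from the primal minimizers, as in the proof of Theorem~\ref{thm:main}.
\end{proof}

\section{Omitted Proofs for the Extensions}\label{app:ext}

\subsection{Unknown Tolerance}

\begin{proof}[Proof of Theorem~\ref{thm:adaptive}]
The halting rule enforces the budget. If $L_0>T$ the regret bound is trivial, so assume $L_0\le T$. Put $\sigma_\nu=50L_\nu$.

\emph{Every level has a small potential.} The function $\Psi$ is nondecreasing in each coordinate. Its minimand is coercive with a positive second derivative in $b$, so $\Psi$ is smooth by the implicit function theorem. Fix a resource and a round $t$, and define
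\[
\phi_\nu(z)=F^\nu_{t-1}(z)+\tfrac{L_\nu}2(z-z_t)^2,\qquad Q=g([t-1]).
\]
By \eqref{eq:curv}, $\phi_\nu''\le-L_\nu/2$ and $|\phi_\nu'-Q|\le5L_\nu$. Hence $\phi''_\nu+(\phi_\nu'-Q)^2/\sigma_\nu\le0$, which says that $\exp((\phi_\nu(z)-Qz)/\sigma_\nu)$ is concave on $[0,1]$. Shifting $b$ by $Qz$ gives
\[
\Psi(\phi(z))=\min_b\Big\{b+Qz+\sum_\nu\exp\Big(\frac{\phi_\nu(z)-Qz-b}{\sigma_\nu}\Big)\Big\}.
\]
This is a minimum of concave functions, so it is concave. At $z_t$ it has the same value and derivative as $\Psi(F_{t-1}(z))$, so it is maximized at $z_t$. By \eqref{eq:step} and monotonicity,
\[
\max_z\Psi(F_t(z))\le\max_z\Psi(F_{t-1}(z))\le\dots\le\Psi(0)\le|\mathcal G|^2 .
\]
The inequality $e^x\ge\sigma(x-\ln\sigma)$ gives $\Psi(y)\ge y_\nu-\sigma_\nu\ln\sigma_\nu$. Therefore, for all $t$, $z$ and $\nu$,
\[
F^\nu_t(z)\le\Phi_\nu\coloneqq|\mathcal G|^2+\sigma_\nu\ln\sigma_\nu=\tO(L_\nu).
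\]

\emph{Regret before halting.} Choose a level with $D\le D_\nu\le\max\{2D,1\}$ and $W\le W_\nu\le\max\{2W,1\}$. Then $L_\nu=\tO(\sqrt{KT}+\Gamma+W)$. Take a compliant baseline of value at least $\OPT-1$. It is also $(D_\nu,W_\nu)$-compliant. Let $\tau$ be the last round before halting.

In plain mode, use the event \eqref{eq:sample}. Otherwise use Lemma~\ref{lem:good} at level $0$. Its bound (E3) implies the same bound at level $\nu$, since $\omega_\nu\ge\omega_0$ and $\omega_\nu^2/L_\nu\ge\omega_0^2/L_0$. The proofs of \eqref{eq:dual} therefore apply at level $\nu$, using Lemma~\ref{lem:pricer} with $F^\nu_\tau(z)$ added. They give \eqref{eq:dual} on $P=[\tau]$, with $5L_\nu+\Phi_\nu$ in place of $5L$.

If the single primal minimizer meets its guarantee, \eqref{eq:master} holds with $\theta=0$, $\Lambda_\tau=m\alpha$ and $L=L_0\le L_\nu$. Choosing the better $z\in\{0,1\}$ for each resource,
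\[
\sum_{t\le\tau}\big(f_t(\xi^*_t)-f_t(x_t)\big)\le m\alpha\big(40R^P+29L_\nu+\Phi_\nu\big)-\alpha\sum_i\Big(\sum_{t\le\tau}g_{t,i}\Big)_+ .
\]

\emph{Regret after halting.} If $\tau<T$, more than $B-1$ units of some resource $i$ have been spent. Then $\sum_{t\le\tau}g_{t,i}>B'-1$, where $B'=\sum_{t>\tau}B_t^{(i)}$. Under (a), the baseline earns at most $T-\tau\le\alpha B'$ after round $\tau$. Under (b), it earns at most
\[
\alpha\sum_{t>\tau}c_t(\xi^*_t)[i]\le\alpha\big(B'+D+W+\sqrt{\ell T}\big).
\]
In both cases $\alpha B'$ cancels against the negative term above, up to an additive $\alpha$. Passing from the realized reward of the baseline to $\OPT$ costs at most $1+\sqrt{\ell T}$.
\end{proof}

\subsection{Lower Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $d=\lfloor D\rfloor\ge D/2$. We will choose a power of four $n$ and an integer $h$ with $2hn\le T$. The first $2hn$ rounds form $n$ phases, each with two halves of $h$ rounds.

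\emph{Rewards.} Let $\chi_1,\dots,\chi_n$ be independent uniform signs. Put $\pi_0=1/2$ and $\pi_j=\pi_{j-1}+\chi_j/(4\sqrt n)$, except that the walk stays put once it reaches $0$ or $1$. This is a martingale in $[0,1]$ with $\E(\pi_n-\frac12)^2\le\frac1{16}$. So it is absorbed with probability at most $1/4$, and
\[
\E\sum_j|\Delta\pi_j|\ge\frac{3\sqrt n}{16}.
\]
The \emph{ratio} is $\pi_{j-1}$ in the first half of phase $j$, is $\pi_j$ in its second half, and is $\pi_n$ after the last phase. Every reward equals the cost times the current ratio.

The costs will not depend on $\chi$. Given the learner's information in any round, the mean of $\pi_n$ is then the current ratio. Hence
\[
\E\sum_tf_t(x_t)=\E\Big[\pi_n\sum_tc_t(x_t)\Big]\le\frac B2=\frac T4 .
\]

\emph{A good spending pattern.} Suppose a baseline spends $\frac12(1-\chi_jd/h)$ per round in the first half of phase $j$, spends $\frac12(1+\chi_jd/h)$ per round in the second half, and spends $\frac12$ per round after the last phase. Its cumulative overspend stays in $[-d/2,d/2]$ and ends at $0$. So it is $(D,0)$-compliant and spends exactly $B$. Its expected reward is $\frac T4+\frac d2\E\sum_j|\Delta\pi_j|$. Thus, for some fixed $\chi$, the expected regret is at least $\frac3{32}d\sqrt n$. It remains to realize this pattern. Below, every named strategy costs $\frac12$ after the last phase, and the remaining strategies are copies of $x^\varnothing$.

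\emph{Fixed baseline.} Let $n$ be the largest power of four not exceeding $\max\{1,\min\{s/3,(T/(2D))^{2/3}\}\}$, and let $h=d\sqrt n$. Then $2hn\le T$ and $2n+1\le N$. Let $M$ be an $n\times n$ Hadamard matrix. Strategy $(a,\varsigma)\in[n]\times\{\pm1\}$ costs $\frac12(1-\varsigma M_{aj})$ in the first half of phase $j$ and $\frac12(1+\varsigma M_{aj})$ in the second.

The vector $w=M\chi/n^{3/2}$ satisfies $M^\top w=\chi/\sqrt n=\chi d/h$ and $\|w\|_1\le\sqrt n\|w\|_2=1$. Put mass $|w_a|$ on $(a,\operatorname{sign}w_a)$, and split any remaining mass equally between $(1,1)$ and $(1,-1)$. This mixture has the required pattern. It is pure if $n=1$, and its support has size at most $2n\le s$ otherwise. Finally, $D\sqrt n\ge\Gamma/(2\sqrt3)$, so $\frac3{32}d\sqrt n\ge\Gamma/80$.

\emph{Dynamic baseline.} Let $h=d$, and let $n$ be the largest power of four with $2dn\le T$. Strategy $\varsigma\in\{\pm1\}$ costs $\frac12(1-\varsigma)$ in first halves and $\frac12(1+\varsigma)$ in second halves. The baseline plays $\chi_j$ in phase $j$, and either sign afterwards. Since $n\ge T/(8d)$, we get $\frac3{32}d\sqrt n\ge\sqrt{DT}/50$.
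\end{proof}

\section{Technical Lemmas}\label{app:tech}

\begin{lemma}\label{lem:V}
For all real sequences $y,y'$ and all windows $P$:
\begin{enumerate}
\item[(i)] $\V_D(y+y';P)\le\V_D(y;P)+\V_0(y';P)$.
\item[(ii)] $\V_D(y;P)$ is nondecreasing in $y$ and in $P$, and $\V_D(\gamma y;P)\le\V_D(y;P)$ for $\gamma\in[0,1]$.
\item[(iii)] If the windows $P_b\subseteq P$ are disjoint, then $\sum_b\V_D(y;P_b)^2\le\V_D(y;P)^2$.
\item[(iv)] If $w$ is a nonnegative sequence and $y(I)_+^2\le w(I)$ for all windows $I\subseteq P$, then $\V_0(y;P)^2\le w(P)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from $(a+b)_+\le a_++b_+$ and the Euclidean triangle inequality. Part (ii) holds window by window. For (iii), take the union of the maximizing families. For (iv), sum the hypothesis over a family.
\end{proof}

\begin{lemma}\label{lem:good}
Let $\X$ be finite, $L\le T$ and $\beta=L/(KT)$, and use the notation \eqref{eq:tilde}. Even against an adaptive adversary, with probability at least $1-\delta$ the following hold for every resource, every $x\in\X$ and every window $I$:
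\begin{enumerate}
\item[(E1)] $\sum_{t\in I}(c_t-\bar c_t)(x)\le\sqrt{\ell|I|}$ and $\sum_{t\le T}(\bar f_t-f_t)(x)\le\sqrt{\ell T}$;
\item[(E2)] $\big(\sum_{t\in I}(\hat c_t-\tilde c_t)(x)\big)^2\le4\ell\sum_{t\in I}v_t(x)$, if $I\subseteq[\tau]$;
\item[(E3)] $\sum_{t\in I}v_t(x)\le\omega^2\big(1+\frac3L\sum_{t\in I}u_t(x)\big)$, if $I\subseteq[\tau]$;
\item[(E4)] $\sum_{t\le\tau}u_t(x_t)\le3L$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each inequality in (E1) fails with probability at most $e^{-2\ell}$, by Azuma--Hoeffding.

Fix a resource, a strategy $x$ and a window $I$. Set $\hat c_t$, $\tilde c_t$, $u_t$ and $v_t$ to zero after round $\tau$. Let $\E_t$ condition on everything that precedes the draw of $x_t$, including $(f_t,c_t)$ and the partition. Then
\[
\E_t\hat c_t=\tilde c_t,\qquad\E_t\hat c_t^2\le u_t/\beta,\qquad0\le\hat c_t\le1/\beta .
\]

For (E2), use $e^{a-a^2/2}\le1+a$ and $e^{-a}\le1-a+a^2/2$, which hold for $a\ge0$. For every $\gamma>0$ and either sign, they give
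\[
\E_t\exp\big(\pm\gamma(\hat c_t-\tilde c_t)-\gamma^2v_t/2\big)\le1 .
\]
By Markov's inequality, $|(\hat c-\tilde c)(I)|\le\gamma v(I)/2+\ell/\gamma$ except with probability $2e^{-\ell}$. Apply this with $\gamma=\sqrt{2\ell/j}$ for all $j\in[2KT^2]$. Since $1\le\beta^{-2}\le KT$, a nonempty $I\subseteq[\tau]$ has $\frac12\le v(I)\le2KT^2$. The choice $j=\lceil v(I)\rceil\le2v(I)$ gives (E2).

For (E3) and (E4), note that a variable $Y_t\in[0,1]$ has $\E_te^{Y_t}\le e^{2\E_tY_t}$. So $\sum_tY_t\le2\sum_t\E_tY_t+\ell$ except with probability $e^{-\ell}$. Taking $Y_t=\beta^2\hat c_t^2$ on $I$ gives $v(I)\le3u(I)/\beta+\ell/\beta^2$. This implies (E3), because $1/\beta\le\omega^2/L$ and $\ell\omega^2\le L^2$. Taking $Y_t=u_t(x_t)$, whose conditional mean is at most $\beta K$, gives $\sum_tu_t(x_t)\le2L+\ell$. This implies (E4), because $\ell\le L^2/T\le L$.

Since $K\le N$, the total failure probability is at most $8mN^2T^4e^{-\ell}\le\delta$.
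\end{proof}

\end{document}
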